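# On Learning Boolean Functions without Ordering Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Natarajan showed that a family of boolean functions is learnable in polynomial time from positive examples, with one-sided error, when it has polynomial dimension and the least function consistent with a sample can be found in polynomial time. A family that fails this test can often be enlarged to one that passes. We ask whether this is possible for every family that is efficiently learnable with one-sided error by hypotheses of any form. If P = NP, it is. If NP is hard on average, it is not: some family of dimension one is learned by a nearest-neighbour rule, yet no family containing it is properly learnable from positive examples in polynomial time, even with two-sided error. The proof rests on an unconditional theorem: every completion of the gap Hamming distance matrix contains an exponentially large identity matrix.

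## 1. Introduction

The standard way to learn without false positives is to output the least function consistent with the examples. This method learns bounded CNF (Valiant, 1984), as well as boxes, subspaces and integer lattices (Helmbold, Sloan and Warmuth, 1990, 1992). (Natarajan, 1986) explains why it recurs. His Theorem 4 says that a family is learnable in polynomial time with one-sided error just when it has polynomial dimension and is *p-time orderable*, meaning that the least consistent function can be computed efficiently.

That theorem concerns proper learners, whose hypotheses belong to the family. An improper learner can often be viewed as a proper learner for a larger family. For example, k-term DNF is hard to learn properly, but it lies inside k-CNF (Pitt and Valiant, 1988). This suggests our question.

*If a family is learnable in polynomial time with one-sided error by arbitrary circuits, must it lie inside a p-time orderable family of polynomial dimension?*

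If running time is ignored, it suffices to close the family under intersection; see (Kivinen, 1995) and (Hanneke, 2024). The same step removes the separation between proper and improper positive-only learning studied in (Ben-David, Mansouri, Mehrotra and Zampetakis, 2026). We know of no earlier separation in this model that survives every enlargement of the family.

We first characterize efficient improper learning by a search problem (Theorem 1), and deduce that the answer is yes if P = NP (Theorem 2). The search problem extends the selectors of (Selman, 1979). Theorem 2 uses the covering argument of (Ko, 1983) and parallels a result on associative selectors in (Hemaspaandra, Hempel and Nickelsen, 2004).

Our main result is that the answer is no if NP is hard on average (Theorem 4). It holds for every way of representing hypotheses that allows them to be evaluated in polynomial time.

The combinatorial core is Theorem 3. Consider the partial functions that are 1 on a small Hamming ball and 0 on the opposite ball. One positive example suffices to learn them. We show that, however their undefined values are filled in, exponentially many are needed. Nothing like this happens with labelled examples: by (Alon, Hanneke, Holzman and Moran, 2021), partial functions of n variables with polynomial VC dimension can be completed with polynomial VC dimension. The closest result we know is that completions of the gap Hamming problem have unbounded Littlestone dimension and randomized communication complexity (Blondal, Hatami, Hatami, Lalov and Tretiak, 2025). We need a different parameter and an exponential bound.

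## 2. Preliminaries

We identify a function with its set of satisfying assignments. For a family $F$, let $F_n$ be its functions of $n$ variables.

A learner receives $n$, an error parameter $h$, and independent examples drawn from a distribution $P$ conditioned on the target $f$. It may toss coins, and it outputs a circuit $g$. It *learns* $F$ if, for every $f\in F_n$ and every $P$ on $\{0,1\}^n$ with $P(f)>0$, with probability at least $1-1/h$,

$$P(f\,\triangle\, g)\le 1/h .$$

It has *one-sided error* if we also require $g\subseteq f$ in this event. It is *proper* if we also require that $g$ compute a member of $F_n$. It is *p-time* if it runs in time polynomial in $n$ and $h$. We clock p-time learners so that they output a circuit whatever examples they receive.

We recall the terms of (Natarajan, 1986). A family is *well-ordered* if every set $S$ contained in a member is contained in a least member, which $S$ is said to generate. The *dimension* of $F_n$ is the least $d$ such that every member is generated by at most $d$ assignments. The family is *p-time orderable* if a circuit for the least member containing such an $S$ can be found in time polynomial in $n$ and $|S|$. We use one direction of his theorem: a p-time orderable family of polynomial dimension has a proper p-time learner with one-sided error.

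Call a point $x$ of a set $Z$ *essential* if some $f\in F_n$ contains $Z-\{x\}$ but not $x$. The *breadth* of $F_n$ is the largest size of a set whose points are all essential. Equivalently, it is the largest $d$ for which there are points $x_1,\dots,x_d$ and members $f_1,\dots,f_d$ with $x_j\notin f_i$ exactly when $i=j$.

## 3. Learning with a Selector

We begin with a standard symmetry argument.

**Proposition 1:** Suppose $A$ learns $F_n$, using at most $m\ge1$ examples when $h=10$. Let $|Z|=10m$. Let $q(x)$ be the probability that the output accepts $x$ when $h=10$ and the examples are uniform on $Z$. If $x\in Z$ is essential, then $q(x)\le 1/5$, and $q(x')>1/2$ for some $x'\in Z$. In particular, $F_n$ has breadth less than $10m$.

**Proof:** Let $f$ contain $Z-\{x\}$ but not $x$. Put mass $1/2$ on $x$ and spread the rest evenly over $Z-\{x\}$. The examples are then uniform on $Z-\{x\}$. With probability at least $9/10$, the output rejects $x$ and accepts at least $4/5$ of $Z-\{x\}$.

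If the examples are instead uniform on $Z$, this probability falls by at most $m/|Z|=1/10$. So $q(x)\le1/5$, and the average of $q$ over $Z$ is at least $(4/5)(4/5)(9/10)>1/2$. □

Call $F$ *p-time selective* if there are a polynomial $D=D(n)\ge2$ and a randomized algorithm with the following property. Given $r$ and any set $Z$ of $D$ assignments, it runs in time polynomial in $n$ and $r$, and returns an inessential point of $Z$ with probability at least $1-2^{-r}$.

An ordering algorithm must recognize every consequence of a sample. A selector need only find one.

**Theorem 1:** The following are equivalent.

(a) $F$ has a p-time learner with one-sided error.

(b) $F$ has a p-time learner.

(c) $F$ is p-time selective.

**Proof:** Clearly (a) implies (b). Given (b), estimate each $q(x)$ of Proposition 1 to within $1/10$, and return a point with the largest estimate. This gives (c).

Assume (c). Take $r=nD+\lceil\log_2 2h\rceil$ and fix the selector's coins at random. With probability at least $1-1/(2h)$, the resulting function $\mathrm{sel}$ is correct on all sets $Z$. Suppose that it is.

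For a list $W$ of $D-1$ assignments, let $C_W$ consist of the entries of $W$, together with all $x$ such that $|W\cup\{x\}|=D$ and $\mathrm{sel}(W\cup\{x\})=x$. If $W\subseteq f\in F_n$, then $C_W\subseteq f$.

Among any $D$ assignments, one is repeated or one is selected. By symmetry, if $W$ consists of independent draws from any distribution $P'$, then

$$\mathbb E\,P'(C_W)\ge 1/D. \tag{1}$$

The learner starts with $g=\emptyset$ and works in rounds. In each round it draws $4hD$ examples. If at least $D-1$ lie outside $g$, it takes the first $D-1$ of these as $W$ and adds $C_W$ to $g$. Thus $g\subseteq f$ throughout.

Let $u$ be the probability that an example lies outside $g$. If $u>1/h$, Chebyshev's inequality shows that a round finds a list $W$ with probability at least $1/2$. By (1), the round then multiplies $u$ by at most $1-1/(2D)$ in expectation. After $\lceil 2D\ln(2h^2)\rceil$ rounds, the expectation of $u\cdot\mathbf 1[u>1/h]$ is at most $1/(2h^2)$. So $u>1/h$ with probability at most $1/(2h)$, which proves (a). □

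**Theorem 2:** If P = NP, every family with a p-time learner lies inside a p-time orderable family of polynomial dimension.

**Proof:** Approximate counting lies in the polynomial hierarchy (Stockmeyer, 1985). So the estimates of $q(x)$ can be made deterministically, giving a p-time function $\mathrm{sel}$ that is always correct.

Call $g\subseteq\{0,1\}^n$ *closed* if, for every set $Z$ of size $D$,

$$Z-\{\mathrm{sel}(Z)\}\subseteq g\quad\text{implies}\quad \mathrm{sel}(Z)\in g.$$

Let $G_n$ be the family of closed sets. It contains $F_n$ and is closed under intersection, so it is well-ordered. From any generating set with at least $D$ points we can discard a selected point. Hence the dimension is less than $D$.

Let $g$ be closed. Apply (1) repeatedly to the uniform distribution on the part of $g$ not yet covered. This writes $g$ as a union of at most $nD$ sets $C_W$. Therefore $x$ lies outside the least closed set containing $S$ if and only if some union of at most $nD$ sets $C_W$ is closed, contains $S$, and omits $x$.

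This is a $\Sigma_2^p$ condition on $(S,x)$, so it is decidable in polynomial time. Fixing $S$ in the decision procedure gives the required circuit. □

## 4. Learning with a Gap

Fix $0<\gamma<1/2$. For $c\in\{0,1\}^k$, let $\bar c$ be its complement, and let $B(c)$ be the set of strings within Hamming distance $\gamma k$ of $c$. A *completion* is a choice, for every $c$, of a set $g_c\subseteq\{0,1\}^k$ that contains $B(c)$ and is disjoint from $B(\bar c)$.

When $\gamma=1/7$, any one point of $B(c)$ lets us separate the two balls: accept the strings within distance $2k/3$ of it. We will show that every completion is nevertheless hard to learn from positive examples.

We need a form of reverse hypercontractivity; see (Mossel, Oleszkiewicz and Sen, 2013). We include a proof by the coupling method of (Marton, 1986).

**Proposition 2:** Let $\omega$ be a distribution on $\{0,1\}^2$ with marginals $\mu,\nu$, giving each point mass at least $p>0$. For all $A,A'\subseteq\{0,1\}^k$,

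$$\omega^k(A\times A')\ge\big(\mu^k(A)\,\nu^k(A')\big)^{2/p}.$$

**Proof:** Let $\mu',\nu'$ be distributions on $\{0,1\}$ at total variation distances $s,t$ from $\mu,\nu$. Draw a pair from $\omega$, and alter its entries with probabilities $s$ and $t$ so that they have laws $\mu'$ and $\nu'$. The resulting coupling $\omega'$ is within distance $s+t$ of $\omega$. Bounding relative entropy by the chi-square distance, and then using Pinsker's inequality,

$$\mathrm{KL}(\omega'\|\omega)\le\frac{2(s+t)^2}{p}\le\frac2p\big(\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\nu'\|\nu)\big).$$

We may assume that $A$ and $A'$ are nonempty. Couple $\mu^k$ conditioned on $A$ with $\nu^k$ conditioned on $A'$, one coordinate at a time, using the coupling above for the two conditional laws of the next coordinate. By the chain rule, the joint law $\Omega$ satisfies

$$\mathrm{KL}(\Omega\|\omega^k)\le\frac2p\ln\frac1{\mu^k(A)\nu^k(A')}.$$

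Since $\Omega$ is supported on $A\times A'$, the left side is at least $\ln(1/\omega^k(A\times A'))$. □

**Theorem 3:** For every $0<\gamma<1/2$ there is $\beta>0$ such that, for all large $k$, every completion has breadth at least $2^{\beta k}$.

**Proof:** Let the completion have breadth $d\ge1$, and let $N_c$ be the complement of $g_c$. We move a random point from near $\bar c$ to near $c$ in a bounded number of steps, and show that its chance of lying in $N_c$ can fall only polynomially at each step. Put

$$\theta=\gamma/4,\qquad T=\lceil1/\theta^2\rceil,\qquad J=4/\theta^2,\qquad \delta=1/(4dT).$$

Let $\mu_y$ be the law of $y$ after each bit is flipped independently with probability $\theta$.

*Removing exceptional points.* We define sets $X_0\supseteq X_1\supseteq\dots\supseteq X_T$, starting from $X_0=\{0,1\}^k$. Given $X_i$, call a pair $(c,y)$ *light* if $\mu_y(N_c\cap X_i)\le\delta$, and *heavy* otherwise. Let

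$$E_i(y)=\bigcup_{c:\ (c,y)\text{ light}}(N_c\cap X_i).$$

In a minimal subcollection with the same union, each set has a point that lies in none of the others. By the definition of breadth, there are at most $d$ sets in it. Hence $\mu_y(E_i(y))\le d\delta=1/(4T)$.

Let $X_{i+1}$ consist of the $x\in X_i$ with

$$\Pr_{y\sim\mu_x}[x\in E_i(y)]\le1/2.$$

A uniform string and its noisy copy have a symmetric joint law. So Markov's inequality shows that this step removes at most a fraction $1/(2T)$ of the cube. Thus $X_T$ contains at least half the cube.

*One step.* For $0\le i\le T$, let $r_i=\gamma/2+i(1-\gamma)/T$. Choose $x$ uniformly, obtain $c$ by flipping each bit of $x$ independently with probability $r_i$, and set

$$\varepsilon_i=\Pr[x\in N_c\cap X_i].$$

We claim that, for $i<T$,

$$\varepsilon_i\ge\delta\,(\varepsilon_{i+1}/2)^J. \tag{2}$$

Let $\alpha=(r_i-\theta)/(1-2\theta)$, which lies in $[\theta,1-\theta]$. Choose $y$ uniformly and put $c=y\oplus e$ and $x=y\oplus e'$. Here the pairs $(e_j,e'_j)$ are independent of each other and of $y$, with $\Pr[e_j=1]=\alpha$ and $\Pr[e'_j=1]=\theta$. We use two joint laws for these pairs. The law of $(c,y)$ is the same under both, so the probability $H$ that $(c,y)$ is heavy at stage $i$ is also the same.

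In the first law, $e_j$ and $e'_j$ are independent. Then $c_j\ne x_j$ with probability $r_i$, and given $(c,y)$, the point $x$ has law $\mu_y$. Hence

$$\varepsilon_i=\mathbb E\,\mu_y(N_c\cap X_i)\ge\delta H.$$

For the second law, put $\xi=(r_{i+1}-r_i)/2\le\theta^2/2$. Subtract $\xi$ from the probabilities of $(0,0)$ and $(1,1)$, and add it to those of $(0,1)$ and $(1,0)$. The marginals are unchanged, every outcome has probability at least $\theta^2/2$, and $c_j\ne x_j$ with probability $r_{i+1}$.

Now fix $x\in X_{i+1}$. This does not affect the law of $(e,e')$. Proposition 2, applied to the strings $c\oplus x=e\oplus e'$ and $y\oplus x=e'$, gives

$$\Pr[x\in N_c\text{ and }x\notin E_i(y)\mid x]\ge\big(\tfrac12\Pr[x\in N_c\mid x]\big)^J.$$

The event on the left forces $(c,y)$ to be heavy. Averaging over $x$ and using convexity, we get $H\ge(\varepsilon_{i+1}/2)^J$. This proves (2).

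*The two ends.* Since $N_c$ avoids $B(c)$ and contains $B(\bar c)$, Hoeffding's inequality gives, for large $k$,

$$\varepsilon_0\le e^{-\gamma^2k/2},\qquad \varepsilon_T\ge\tfrac12-e^{-\gamma^2k/2}\ge\delta.$$

By (2), if $\varepsilon_{i+1}\ge\delta^u$ with $u\ge1$, then $\varepsilon_i\ge\delta^{3Ju}$. So $\varepsilon_0\ge\delta^{(3J)^T}$, and

$$4dT\ge\exp\!\Big(\frac{\gamma^2k}{2(3J)^T}\Big).$$

As $J$ and $T$ depend only on $\gamma$, the theorem follows. □

**Corollary:** Every completion requires $2^{\Omega(k)}$ positive examples to learn, even improperly and with two-sided error.

**Proof:** Combine Theorem 3 with Proposition 1. □

## 5. Learning with a Hidden Gap

We now attach a proof string to each point of the cube. In one situation every point has a valid proof string. In another, only the points of two opposite balls do. Theorem 3 will force a proper learner to tell these situations apart from the two balls alone.

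A function of $\lambda$ is *negligible* if it is $\lambda^{-\omega(1)}$. Two sequences of distributions are *indistinguishable* if every family of circuits of size polynomial in $\lambda$ accepts them with probabilities that differ negligibly. By "NP is hard on average" we mean the following.

**Assumption H:** There is a language $Y\in\mathrm{NP}$ such that every polynomial-size circuit family decides $Y$ correctly on at most a fraction $1/2+\lambda^{-\omega(1)}$ of the strings of length $\lambda$.

Assumption H holds if there are one-way permutations secure against circuits (Goldreich and Levin, 1989). For its relation to milder average-case hardness, see (Healy, Vadhan and Viola, 2006). It implies that the density of $Y$ is negligibly far from $1/2$, and that a random member of $Y$ is indistinguishable from a random non-member.

We use the unconditional hidden-bits proofs of (Feige, Lapidot and Shamir, 1999); see also (Goldreich, 2001, Section 4.10.2). The form below follows by independent repetition and a union bound over statements.

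**Fact:** For every NP relation there is a polynomial $Q$ such that, for statements of length $L$, every $t\ge L$, and $\ell=Q(L)t$, the following holds. A randomized p-time prover takes a statement $z$, a witness, and a string $\rho\in\{0,1\}^\ell$, and outputs a set $I\subseteq\{1,\dots,\ell\}$ and a string $\pi$. A deterministic p-time verifier reads $(z,I,\rho_I,\pi)$.

(i) The verifier always accepts the prover's output.

(ii) Call $\rho$ *bad* if some false statement of length $L$ is accepted with some $(I,\pi)$. At most a fraction $2^{-t}$ of all $\rho$ are bad.

(iii) For uniform $\rho$, the law of $(I,\rho_I,\pi)$ does not depend on the witness used.

We need one short reference string to serve for any polynomial number of proofs. For this we use the design argument of (Nisan and Wigderson, 1994), which was applied to inefficient provers in (Ball, Dachman-Soled and Kulkarni, 2020). Non-membership in $Y$ need not have certificates, so we also use a counting check in the manner of (Feigenbaum and Fortnow, 1993).

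**Proposition 3:** Assume H. Fix an NP relation and a polynomial statement length $L(\lambda)$. There are a random reference string $\sigma$, a randomized prover, and a deterministic p-time verifier with the following properties. The lengths of $\sigma$ and of the proof strings are fixed polynomials in $\lambda$.

(a) A proof string made from a witness is accepted except with negligible probability.

(b) Except with negligible probability over $\sigma$, no false statement has an accepted proof string.

(c) Fix any polynomial number of statements and two lists of witnesses for them. The two resulting joint distributions of $\sigma$ and the independently made proof strings are indistinguishable.

(d) The prover begins by choosing a random seed. It then runs in polynomial time, given polynomially long advice that depends only on $\sigma$ and the seed.

**Proof:** Write $Q=Q(L)$. Choose an inverse polynomial $\eta<1/6$ such that the binary entropy of $3\eta$ is at most $1/(2Q)$. Put $a=\lceil\log_2(8/\eta)\rceil$ and $b=\lceil40/\eta^2\rceil$. Choose a polynomial $t\ge L$ so large that, with $\ell=Qt$, both $2^{-t/2}$ and $\exp(-\eta^2\ell/(2b^2))$ are at most $2^{-2\lambda^2}$.

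*Hidden bits.* A *box* is a list of $a$ strings of length $\lambda$. It is *open* if one of them lies in $Y$, and *shut* otherwise. An open box has a short certificate. For large $\lambda$, a random box is shut with probability $p\in[\eta/20,\eta/4]$.

A *row* is a list of $b$ pairs of boxes. Its *depth* is the number of initial pairs in which both boxes are open. If the next pair exists and has exactly one open box, we call that pair *decisive*. The row's bit is then the position, 0 or 1, of that open box. Otherwise the row is *defective*, and its bit is a fresh coin toss. A random row is defective with probability at most $p+(1-p)^{2b}\le\eta/2$.

A *table* is a list of $\ell$ rows, with depths $\tau_j$ and bits $\rho_j$. For a random table, $\rho$ is uniform by symmetry.

*The proof system.* The string $\sigma$ contains the integer $\tau^*=\lfloor\mathbb E\sum_j\tau_j\rfloor$. It also contains an independent uniform $\lambda\times\lambda$ bit array for each of the $2ab\ell$ strings of a table. A *seed* is an element $s\in\{1,\dots,\lambda\}^\lambda$. It reads the entries $(1,s_1),\dots,(\lambda,s_\lambda)$ from every array. Each seed therefore determines a uniformly distributed table.

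A proof string for $z$ consists of:

1. a seed;
2. claimed depths $\tau'_j$, with certificates that both boxes are open in each of the first $\tau'_j$ pairs of row $j$;
3. a pair $(I,\pi)$, and claimed bits $\rho'_j$ for $j\in I$;
4. for all but at most $\eta\ell$ indices $j\in I$, a certificate that box $\rho'_j$ of pair $\tau'_j+1$ in row $j$ is open.

The verifier checks these items, checks that $\sum_j\tau'_j\ge\tau^*-\eta\ell$, and runs the verifier of the Fact on $(z,I,\rho'_I,\pi)$.

The prover picks a uniform seed, uses the true depths and bits, and obtains $(I,\pi)$ from the Fact. It uses lexicographically first certificates, and omits item 4 for defective rows. Its advice lists the strings of the table that lie in $Y$, with their certificates. This proves (d). Hoeffding's inequality, applied to the sum of the depths and to the number of defective rows, proves (a).

*Proof of (b).* Fix a seed. By Hoeffding's inequality, $\sum_j\tau_j\le\tau^*+\eta\ell$ except with probability $2^{-2\lambda^2}$. Suppose this holds.

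In an accepted proof string, $\tau'_j\le\tau_j$ for all $j$, so at most $2\eta\ell$ rows have $\tau'_j\ne\tau_j$. In any other row, a certificate in item 4 forces $\rho'_j=\rho_j$. Hence, if a false statement is accepted, $\rho$ is within distance $3\eta\ell$ of a bad string. This has probability at most $2^{\ell/(2Q)}2^{-t}=2^{-t/2}$. A union bound over the $\lambda^\lambda\le2^{\lambda^2}$ seeds proves (b).

*Proof of (c) for one statement.* Fix the seed and the bits of $\sigma$ that it does not read. Condition on the depths, the set of defective rows, and all strings outside decisive pairs. Then $\rho$ is still uniform.

Condition further on $\rho$, $I$, $\pi$, the decisive pairs of the rows in $I$, and which strings in the other decisive pairs belong to $Y$. The proof string is now fixed. The remaining strings are independent random members or non-members of $Y$. Replace the members by random non-members, one at a time. By H, the result is indistinguishable from the original.

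After this replacement, the whole view can be generated from $(I,\rho_I,\pi)$ and the data of the first conditioning, without reference to the witness. By (iii), its law is the same for both witnesses.

*Proof of (c) in general.* It suffices to change one witness at a time. Let $s$ be the seed of the proof string being changed, and let $u=\lceil\log_2\lambda\rceil$. Another seed agrees with $s$ in at least $u$ places with probability at most

$$\binom{\lambda}{u}\lambda^{-u}\le 1/u!,$$

which is negligible. So fix all the seeds, with each of the others agreeing with $s$ in fewer than $u$ places. Fix also the bits of $\sigma$ that $s$ does not read.

Each string in each of the other tables now has at most $\lambda$ possible values. A polynomial-size circuit can store, for all these values, whether they lie in $Y$, together with their certificates. From $\sigma$ it can then produce all the other proof strings, with the correct distribution. This reduces (c) to the case of one statement. □

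**Theorem 4:** Assume H. There is a family $F$ such that:

(a) the members of each $F_n$ are pairwise disjoint, so that $F$ is well-ordered and has dimension at most one;

(b) $F$ has a p-time learner with one-sided error that uses $\lceil2h^2\rceil$ examples;

(c) no family containing $F$ has a proper p-time learner, even with two-sided error.

In particular, $F$ lies inside no p-time orderable family of polynomial dimension.

**Proof:** Take $\gamma=1/7$. A statement is a triple $(k,v,x)$, padded to a length $L(\lambda)$. Here $2\le k\le\lambda$, $x\in\{0,1\}^k$, and $v$ is a list of strings $v_{i,0},v_{i,1}\in\{0,1\}^\lambda$ for $1\le i\le k$. The statement is true if there is a $c\in\{0,1\}^k$ with

$$v_{i,c_i}\in Y\ \text{ for all } i,\qquad\text{and}\qquad x\in B(c)\cup B(\bar c).$$

A witness consists of such a centre $c$ and certificates for the strings $v_{i,c_i}$. Apply Proposition 3 to this relation.

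Encode the tuples $(\sigma,k,v,x,\text{proof string})$ as assignments to $n=n(\lambda)$ variables, where $n$ is an increasing polynomial that does not depend on $k$. Call an assignment *admissible* if it encodes a tuple that the verifier accepts. Its *key* is $(\sigma,k,v)$ and its *position* is $x$.

Two admissible assignments are *neighbours* if they have the same key and their positions are within distance $2k/3$. Each is a neighbour of itself. Let $F_n$ be the set of connected components of this graph, and let $F_n$ be empty for other values of $n$. Then (a) is immediate.

**Claim 1:** $F$ satisfies (b).

**Proof:** Draw $m=\lceil2h^2\rceil$ examples and output a circuit accepting their neighbours. It accepts only points of the target component.

The pairwise distances of three strings in $\{0,1\}^k$ sum to at most $2k$. So among any three points of a component, two are neighbours. Hence, among $m+1$ examples, at most two have no neighbour among the rest. By symmetry, the expected error is at most $2/(m+1)<1/h^2$. Markov's inequality completes the proof. □

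Now suppose that $G\supseteq F$ has a proper p-time learner $A$. By Proposition 1, the breadth of $G_{n(\lambda)}$ is bounded by a polynomial in $\lambda$. Set $k=\lceil C\log_2\lambda\rceil$, with the constant $C$ so large that the bound $2^{\beta k}$ of Theorem 3 exceeds this polynomial. Set $h=2^{k+3}$. Both $2^k$ and $h$ are polynomially bounded in $\lambda$, and $k\le\lambda$ for large $\lambda$.

In each experiment below we choose a key, and make assignments $w_x$ with that key and positions $x$. The *test at $c$* runs $A$ on examples drawn uniformly from

$$S_c=\{w_x:x\in B(c)\}.$$

The test *fires* if the output accepts some $w_x$ with $x\in B(\bar c)$. It is computed by a polynomial-size randomized circuit that reads only $S_c$ and $S_{\bar c}$.

In Experiment 0, we draw $\sigma$ and let all the $v_{i,j}$ be independent random members of $Y$. For every $x\in\{0,1\}^k$, we make $w_x$ using the witness with centre $x$.

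**Claim 2:** For large $\lambda$, there is a $c$ such that the test at $c$ fires in Experiment 0 with probability at least $\frac34\,2^{-k}$.

**Proof:** Except with negligible probability, all the $w_x$ are admissible. They then lie in one component, since positions at distance one give neighbours. This component belongs to $G_n$, so every test is a legitimate run of $A$.

Run all $2^k$ tests. With probability at least $1-2^k/h=7/8$, every output belongs to $G_n$ and has error at most $1/h$. Each point of $S_c$ has mass greater than $1/h$, so the output of the test at $c$ then contains $S_c$.

If no test fired, the sets

$$g_c=\{x:\text{the output of the test at }c\text{ accepts }w_x\}$$

would form a completion. Its breadth would be at most that of $G_n$, contrary to Theorem 3. So some test fires with probability at least $3/4$, and the claim follows by averaging. □

Fix this $c$. From now on we make $w_x$ only for $x\in B(c)\cup B(\bar c)$. Experiment 1 is like Experiment 0, except that all these assignments are made using the witness with centre $c$. Experiment 2 is like Experiment 1, except that the strings $v_{i,1-c_i}$ are random non-members of $Y$.

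**Claim 3:** The probabilities that the test at $c$ fires in Experiments 0 and 2 differ negligibly.

**Proof:** For Experiments 0 and 1, fix $v$ and apply Proposition 3(c).

For Experiments 1 and 2, fix $\sigma$, the seeds, the advice of Proposition 3(d), and the strings $v_{i,c_i}$ with their certificates. A polynomial-size randomized circuit can then make the assignments and run the test, given only the $k$ strings $v_{i,1-c_i}$. Change these from members to non-members one at a time, and apply H. □

**Claim 4:** In Experiment 2, the test at $c$ fires with probability at most $\frac18\,2^{-k}$ plus a negligible amount.

**Proof:** Here $c$ is the only possible centre. By Proposition 3(a) and (b), we may assume that all our assignments are admissible, and that every admissible assignment with this key has its position in $B(c)\cup B(\bar c)$.

Two points of $B(c)$ are within distance $2k/7$. The two balls are at distance at least $5k/7>2k/3$. So $S_c$ lies in a component $f\in F_n\subseteq G_n$ that is disjoint from $S_{\bar c}$.

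Let $P$ be uniform on $S_c\cup S_{\bar c}$. The positive examples of $f$ under $P$ are uniform on $S_c$, as in the test. If the test fires, the output has error at least $2^{-k}>1/h$ under $P$. This has probability at most $1/h=\frac18\,2^{-k}$. □

Since $2^{-k}$ is an inverse polynomial, Claims 2, 3 and 4 are contradictory for large $\lambda$. This proves (c). The last assertion follows from Natarajan's theorem as stated in Section 2. □

The obstruction disappears if negative examples are allowed. If a key has more than one component, the three-point argument of Claim 1 shows that each of them is the set of neighbours of any one of its points. So every member of $F$ consists of the admissible assignments with a given key whose positions lie in a halfspace. The family of all such sets is properly learnable from labelled examples by linear programming.

## 6. Conclusion

We asked whether efficient learning with one-sided error can always be done by ordering a larger family. It can if P = NP, and it cannot if NP is hard on average. In either case, efficient improper learning is equivalent to finding one inessential point in every sufficiently large set.

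We do not know whether worst-case hardness of NP suffices for Theorem 4, or whether a familiar family has the same property. We have also kept to Natarajan's model, where running time is polynomial in the number of variables and the error parameter. Our proof does not cover enlargements whose learners may take additional time on targets with longer descriptions.
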